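# Swap Regret Lower Bounds for Learners with Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Paes Leme, Piliouras and Schneider showed that a no-swap-regret algorithm cannot be a symmetric function of past rewards. We ask whether the usual ways of breaking this symmetry, such as discounting, optimism, momentum and scheduled restarts, are enough. We consider learners that store a $d$-dimensional state, update it by a linear recurrence in the rewards, and play an arbitrary measurable function of it. The recurrence may vary with time but is fixed in advance.

We prove that, with three actions and real-valued rewards in $[-1,1]$, every such learner has worst-case swap regret $\Omega(T/(d\log 2d)^5)$ over $T$ rounds. The bound also holds in Rock-Paper-Scissors against an opponent who plays mixed strategies. Bounded dimension therefore forces linear swap regret, and any polynomial rate requires dimension $T^{\Omega(1)}$. Known algorithms show that the dependence on $d$ is correct up to the exponent.

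## 1 Introduction

Minimizing external regret takes very little memory. Multiplicative Weights and Follow-the-Regularized-Leader (FTRL) need only the cumulative reward of each action. Swap regret is the stronger guarantee that yields correlated equilibria and characterizes resistance to strategic manipulation [5, 8], and it behaves differently. Mean-based learners can be manipulated [3, 5]. Paes Leme, Piliouras and Schneider [10, Theorem 6] proved that every learner that ignores the order of its history has linear swap regret in a three-action game.

Their theorem says that order matters, but leaves open how it has to be used. A learner escapes it just by discounting old rewards, or by counting the last reward twice. There is also some reason to hope that such devices suffice. A single discounted average is a weakly calibrated forecast of binary outcomes [7]. The recent reductions from swap to external regret [4, 12] average several copies of Multiplicative Weights that restart on fixed schedules. This suggests the following question.

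*Can a bounded number of recursively computed weighted sums of past rewards support no-swap-regret learning?*

We show that they cannot, however the weights are chosen and however the sums are combined.

**Informal theorem:** With three actions and real-valued rewards, any learner whose memory is a predetermined $d$-dimensional linear recurrence has worst-case swap regret at least $T/\mathrm{poly}(d)$, for every horizon $T$.

We assume no stability or time-invariance of the recurrence, and no continuity or monotonicity of the map from states to strategies. The Blum–Mansour algorithm [2] attains swap regret $O(\sqrt T)$ on three actions with nine weighted sums, whose weights are its own past probabilities. By our theorem, weights fixed in advance need $T^{1/10-o(1)}$ dimensions to do the same.

The closest earlier result is the theorem of [10]. Its proof rearranges a history without changing the learner's state, which may be impossible in our setting. Neither theorem contains the other, since theirs also covers nonlinear symmetric statistics and needs only pure opponent strategies. Schneider and Vodrahalli [13] prove regret lower bounds for one particular linear memory, the list of the most recent rewards. Their obstruction already applies to external regret, which is easy in our model. The swap regret lower bounds of [4, 12] apply to all learners, but beat $\sqrt T$ only as the number of actions grows.

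Our proof has two parts. A rank argument shows that a linear memory is sensitive to few time scales at a typical moment, so the learner must react sharply at one of them. We then build three reward sequences on which everything cancels except this reaction.

## 2 Model and Preliminaries

### 2.1 Learning with linear memory

In round $t=0,\dots,T-1$, the learner Alice plays $x_t\in\Delta_3$ and then observes a reward vector $r_t\in[-1,1]^3$. Her swap regret is

$$\mathsf{SwapReg}=\max_{\pi:[3]\to[3]}\sum_t\sum_i x_{t,i}\,(r_{t,\pi(i)}-r_{t,i}).$$

She has *linear memory of dimension $d$* if

$$S_0=0,\qquad S_{t+1}=A_tS_t+B_tr_t,\qquad x_t=f_t(S_t), \tag{1}$$

for matrices $A_t\in\mathbb R^{d\times d}$, $B_t\in\mathbb R^{d\times3}$ and Borel maps $f_t:\mathbb R^d\to\Delta_3$. These are fixed before play and may depend on $T$.

**Example 1.** FTRL with any regularizer and any predetermined step sizes, round weights and discount factors has $d=3$. Adding the last reward as an optimistic prediction, or adding a linear momentum term, gives $d=6$. A scheduled restart is the choice $A_t=0$. Any function of the current states of several such learners again has the form (1), and the dimensions add.

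Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Intervals are intervals of integers.

### 2.2 Signals and sensitivities

A *signal* is a finitely supported function $w:\mathbb Z\to\mathbb R$. We write $1_I$ for the indicator of $I$, and $e_s=1_{\{s\}}$.

Put $k=3d$. For $0\le t<T$, feed $w$ into (1) as the reward sequence of one action, with zero rewards for the other two. Concatenating the three states $S_t$ obtained in this way defines $L_tw\in\mathbb R^k$. For all other $t$, set $L_t=0$. If $r^i$ is the reward sequence of action $i$, then $x_t$ is a function of $(L_tr^1,L_tr^2,L_tr^3)$.

The linear maps $L_t$ have two properties.

- **Causality.** $L_tw$ depends only on the values $w_s$ with $0\le s<t$.
- **Persistence.** For $\tau\le t$ there is a matrix $\Phi_{t,\tau}$ such that $L_tw=\Phi_{t,\tau}L_\tau w$ whenever $w$ is supported before $\tau$.

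Define the compact symmetric convex sets

$$Z_t(I)=\{L_tw:\ \operatorname{supp}w\subseteq I,\ \|w\|_\infty\le1\},\qquad Z_t=Z_t([0,t)).$$

The seminorm $\|w\|_t=\min\{\theta\ge0:L_tw\in\theta Z_t\}$ measures how visible $w$ is at time $t$. It satisfies $\|w\|_t\le\|w\|_\infty$. The *sensitivity* to an interval $I$ is $\sigma_t(I)=\sum_{s\in I}\|e_s\|_t$. By the triangle inequality, $Z_t(I)\subseteq\sigma_t(I)Z_t$.

We will use the following standard fact.

**Lemma 1.** *Let $I$ be finite, and let $\nu$ be a seminorm on $\mathbb R^I$ whose kernel has codimension at most $k$. Then $\sum_{s\in I}\nu(e_s)\le k\max_{\|w\|_\infty\le1}\nu(w)$. In particular, $\sum_s\|e_s\|_t\le k$ for every $t$.*

*Proof.* By Auerbach's lemma, the normed space $\mathbb R^I/\ker\nu$ has a basis of unit vectors whose coordinate functionals $\varphi_i$ have norm one. Hence $\nu(e_s)\le\sum_i|\varphi_i(e_s)|$. For each of the at most $k$ indices $i$,
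$$\sum_s|\varphi_i(e_s)|=\max_{\|w\|_\infty\le1}\varphi_i(w)\le\max_{\|w\|_\infty\le1}\nu(w).\qquad\square$$

## 3 Linear Memory Forces Swap Regret

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d,T\ge1$ and every learner of the form (1), some sequence of rewards in $[-1,1]^3$ gives*
$$\mathsf{SwapReg}\ \ge\ \frac{c\,T}{(d\log 2d)^5}.$$

We give the main argument here. Lemmas 3, 4 and 6 are proved in Appendix A.

### 3.1 Time scales and smoothing

A *tree* is obtained by repeatedly bisecting an interval $Q_0\supseteq[0,T)$ whose length is a power of two. Its *nodes* are the resulting intervals of length at least two, including $Q_0$. A node $Q$ has a left half $Q^-$ and a right half $Q^+$. The quantity
$$\mu(Q)=\sum_{t\in Q^+}\sigma_t(Q^-)$$
measures how much the right half remembers of the left half.

Lemma 1 gives $\sum_Q\mu(Q)\le kT$. This total could conceivably be spread thinly over all $\log T$ levels. Persistence rules that out.

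**Lemma 3.** *For every $\beta\in(0,1/2]$ there is a tree with*
$$\sum_Q\min\{\mu(Q),\beta|Q|\}\le C\beta\,k\log(k/\beta)\,T.$$

Our first use of this lemma is to remove the discontinuities of $f_t$, by adding a little noise at the scales that Alice remembers. In the next statement, $P_t(u,v)$ is essentially her probability of playing one fixed action when the other two have advantages $u/4$ and $v/4$ over it.

**Lemma 4.** *Suppose $\mathsf{SwapReg}\le\varepsilon T$ on every reward sequence. Let $\eta\in(0,1/200]$ and $\rho=4\varepsilon+12\eta$. There are a number $1\le\Lambda\le C(k/\eta)^5$ and functions $P_t(u,v)\in[0,1]$ of two signals, zero for $t\notin[0,T)$, such that:*

1. $\sum_tP_t(0,0)\ge T/4$.
2. *If $\|u\|_\infty,\|v\|_\infty\le2$, then $\sum_tu_tP_t(u,v)\le\rho T$ and $\sum_tv_tP_t(u,v)\le\rho T$.*
3. $|P_t(u,v)-P_t(u',v')|\le\Lambda\,(\|u-u'\|_t+\|v-v'\|_t)$.

Fix these objects for the rest of the section. By item 3, $P_t$ depends only on $L_tu$ and $L_tv$, and hence only on rounds before $t$. We call the two sums in item 2 the *$u$-score* and the *$v$-score*.

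### 3.2 Finding a sharp reaction

On opposite signals $(w,-w)$ the two scores are negatives of each other. Write
$$\Pi(w)=\sum_tw_tP_t(w,-w),$$
and define the *defect* of a node by
$$D(Q)=\Pi(1_{Q^-})+\Pi(1_{Q^+})-\Pi(1_Q).$$
It measures how much less Alice plays the fixed action during $Q^+$ because of what she saw during $Q^-$.

**Lemma 5.** *Suppose $\rho\le1/8$. For $\delta=c/(k\log(k/\eta))$, some tree has disjoint nodes $Q$ of total length at least $T/16$, each with $D(Q)>\delta|Q|$.*

*Proof.* Use the tree of Lemma 3 for $\beta=\delta/(2\Lambda)$. Causality gives $\Pi(e_t)=P_t(0,0)$. The defects below any node $R$ therefore telescope:
$$\sum_{Q\subseteq R}D(Q)=\sum_{t\in R}P_t(0,0)-\Pi(1_R). \tag{2}$$
This is always at most $|R|$. At the root it is at least $T/4-\rho T\ge T/8$. Causality and item 3 of Lemma 4 also give
$$D(Q)=\sum_{t\in Q^+}\big[P_t(1_{Q^+},-1_{Q^+})-P_t(1_Q,-1_Q)\big]\le2\Lambda\mu(Q).$$

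Let $\mathcal R$ consist of the maximal nodes with $D(Q)>\delta|Q|$. A node contained in no member of $\mathcal R$ satisfies $D(Q)\le2\Lambda\min\{\mu(Q),\beta|Q|\}$. By Lemma 3, these nodes have total defect at most
$$C\delta k\log(2k\Lambda/\delta)\,T.$$
Since $\Lambda\le C(k/\eta)^5$, this is at most $T/16$ when the constant in $\delta$ is small enough. By (2), the remaining nodes have total defect at most $\sum_{R\in\mathcal R}|R|$. Hence $\sum_{R\in\mathcal R}|R|\ge T/16$. $\square$

### 3.3 Turning defects into regret

To exploit a defect we must undo a signal's effect on the memory. For a cumulative sum we would just play its negative. In general the weights change, and the next lemma supplies a substitute.

Fix $\gamma\in(0,1/2]$ and let $M=\lceil2^{12}k\log_2(1+1/\gamma)\rceil$. For $I=[a,b)$, define its *sequel* $I'=[b,b+M|I|)$ and its *extension* $I\cup I'$.

**Lemma 6.** *Let $\mathcal I$ be a finite family of disjoint intervals of total length at least $\theta T$, where $\theta\ge2^{-10}$. There is a subfamily $\mathcal I^*$ whose extensions are disjoint, have total length at least $\theta T/4$, and have the following property.*

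*Given signals $w_I$ supported on $I\in\mathcal I^*$ with $\|w_I\|_\infty\le1$, there are signals $y_I,z_I$ such that:*

1. *$y_I$ is supported on $I'$ and $\|y_I\|_\infty\le2$.*
2. *$\sum_{I\in\mathcal I^*}|z_I(s)|\le2\gamma$ for every $s$.*
3. *$L_tw_I=L_t(y_I+z_I)$ for every $t$ after $I'$.*

We call $y_I$ a *copy* of $w_I$, and $z_I$ its *residual*. Item 2 prevents errors from accumulating when many copies are used in one sequence.

The last ingredient is that rounds with $u_t=0$ contribute nothing to the $u$-score. In those rounds we can use $v$ to edit Alice's memory for free, and likewise with the roles exchanged.

**Lemma 7.** *If $\rho\le1/8$, then $2^{-12}\delta/(M+1)^4\le3\rho+96\Lambda\gamma$.*

*Proof.* Apply Lemma 6 to the nodes from Lemma 5 with $\theta=2^{-4}$. Apply it three more times, each time to the extensions just obtained, with $\theta=2^{-6},2^{-8},2^{-10}$.

This leaves a family $\mathcal Q$ of nodes. Each $Q\in\mathcal Q$ is followed by four consecutive sequels $J_1,\dots,J_4$. The *windows* $Q\cup J_1\cup\dots\cup J_4$ are disjoint, have length $(M+1)^4|Q|$, and have total length at least $2^{-12}T$. Thus
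$$\sum_{Q\in\mathcal Q}D(Q)\ge\frac{2^{-12}\,\delta\,T}{(M+1)^4}. \tag{3}$$

In each window put $w_-=1_{Q^-}$ and $w_+=1_{Q^+}$. The $i$th application of Lemma 6 provides a copy $y_i$ on $J_i$. Take $y_1,y_3,y_4$ to be copies of $w_-$, and $y_2$ to be a copy of $w_+$. Define three pairs of signals that vanish outside the windows and are given in each window by this table.

| Pair | Signal | $Q^-$ | $Q^+$ | $J_1$ | $J_2$ | $J_3$ | $J_4$ |
|---|---|---|---|---|---|---|---|
| I | $u$ | $1$ | $0$ | $0$ | $0$ | $0$ | $-y_4$ |
| | $v$ | $-1$ | $0$ | $0$ | $0$ | $0$ | $y_4$ |
| II | $u$ | $0$ | $1$ | $0$ | $-y_2$ | $0$ | $0$ |
| | $v$ | $0$ | $-1$ | $-y_1$ | $y_2$ | $y_3$ | $0$ |
| III | $u$ | $1$ | $1$ | $-y_1$ | $-y_2$ | $y_3$ | $-y_4$ |
| | $v$ | $-1$ | $-1$ | $0$ | $y_2$ | $0$ | $y_4$ |

Add the $u$-scores of I and II to the $v$-score of III. By Lemma 4, the sum is at most $3\rho T$.

We now idealize this sum. In the arguments of $P_t$, replace each copy whose interval $J_i$ lies entirely before $t$ by the signal it copies. The change in $L_tu$, and the change in $L_tv$, is the image of a signed sum of residuals. That sum has sup norm at most $4\cdot2\gamma$, so $P_t$ changes by at most $16\Lambda\gamma$. All entries of the table are bounded by 2 in absolute value, so the sum of the three scores changes by at most $96\Lambda\gamma T$.

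After the replacement, every completed window contributes the zero signal in all six rows. We can therefore compute the idealized sum one window at a time.

- On $Q$, the three contributions are $\Pi(w_-)$, $\Pi(w_+)$ and $-\Pi(w_-+w_+)$. They add up to $D(Q)$.
- On $J_1$ and $J_3$, each scored signal is zero.
- On $J_2$, pair I contributes nothing. Pairs II and III both evaluate $P_t$ at $(w_+-y_2,\ -w_--w_++y_2)$. Their multipliers are $-y_2(t)$ and $y_2(t)$, so they cancel.
- On $J_4$, pair II contributes nothing. Pairs I and III both evaluate $P_t$ at $(w_--y_4,\ -w_-+y_4)$. Their multipliers are $-y_4(t)$ and $y_4(t)$, so they cancel.

Hence $\sum_{Q\in\mathcal Q}D(Q)\le(3\rho+96\Lambda\gamma)T$. Combining this with (3) proves the lemma. $\square$

*Proof of Theorem 2.* Suppose $\mathsf{SwapReg}\le\varepsilon T$ on every sequence. Take $\eta=c_0k^{-6}$, where $c_0\le1/200$ is an absolute constant to be chosen, and take $\gamma=\eta/\Lambda$.

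If $\rho>1/8$, then $\varepsilon>1/100$. Otherwise Lemma 7 applies. Since $M\le Ck\log(k/\eta)$, it gives
$$\frac{c}{(k\log(k/\eta))^5}\le12\varepsilon+132\eta,$$
with $c$ independent of $c_0$. The quantity $\eta\,(k\log(k/\eta))^5=c_0k^{-1}\log^5(k^7/c_0)$ tends to zero with $c_0$, uniformly in $k\ge3$. So for small enough $c_0$, the term $132\eta$ is at most half of the left side. In both cases $\varepsilon\ge c/(k\log k)^5$, and $k=3d$. $\square$

## 4 Consequences and Limits of the Lower Bound

### 4.1 A fixed symmetric zero-sum game

**Corollary 8.** *With a smaller constant, the bound of Theorem 2 holds (a) for any number $N\ge3$ of actions, and (b) in Rock-Paper-Scissors, when the opponent Bob plays mixed strategies $b_t$ and Alice's recurrence is driven by $b_t$.*

*Proof.* For (a), give actions $3,\dots,N$ equal rewards and merge them. This preserves $d$ and cannot increase swap regret.

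For (b), the payoff matrix $G$ satisfies $G\mathbf1=0$ and $GG^\top=3I-\mathbf1\mathbf1^\top$. Given $r_t\in[-1,1]^3$, let Bob play $b_t=\frac13\mathbf1+\frac16G^\top r_t\in\Delta_3$. Alice's reward vector $Gb_t$ equals $r_t/2$ plus a multiple of $\mathbf1$. Her state is a linear memory of the $r_t$ plus a fixed offset, which can be absorbed into $f_t$. Now apply Theorem 2. $\square$

### 4.2 The tradeoff is polynomial

Known algorithms give the following upper bounds.

**Proposition 9.** *For $6\le d\le T$, some three-action learner with linear memory of dimension $d$ has swap regret $O(T/\sqrt d)$. If $T\ge d^d$, this improves to $O(T/d)$.*

*Proof.* Split the rounds into $K=\lfloor d/3\rfloor$ blocks of length at most $\lceil T/K\rceil$, and store the reward sum of each block. Run Blum–Mansour [2] with one step per block. Its swap regret over $K$ steps is $O(\sqrt K)$, so the total is $\lceil T/K\rceil\cdot O(\sqrt K)$.

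For the second bound, use TreeSwap [4]. Given a base learner with average regret $\epsilon$ over $m$ steps, its $h$-level version has average swap regret $O(\epsilon+1/h)$ over $m^h$ steps. Take $h=\lfloor d/6\rfloor$, $m=h^2$, and Multiplicative Weights as the base learner, and group the rounds into $m^h\le T$ batches. Each level needs the reward sum over the completed sub-blocks of its current block, and the sum over its current sub-block. These $6h$ numbers evolve linearly on a fixed schedule. $\square$

So for large $d\le T$, the optimal swap regret is $T\cdot d^{-\Theta(1)}$. In particular, swap regret $O(T^{1-\alpha})$ requires $d=\Omega(T^{\alpha/5}/\log T)$.

### 4.3 The role of the assumptions

Theorem 2 fails if any one of the following is dropped.

- **Three actions.** With two actions, swap regret is controlled by external regret [10, Lemma 5], so cumulative rewards suffice.
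- **Real-valued rewards.** If $r_t\in\{0,1\}^3$, the scalar recurrence $S_{t+1}=8S_t+(1,2,4)\cdot r_t$ records the entire history.
- **Predetermined weights.** If $B_t$ may depend on $x_t$, Alice can store the nine sums $\sum_{s<t}x_{s,i}r_{s,j}$ and run Blum–Mansour.

## 5 Conclusion

The time-asymmetry that swap regret requires cannot be supplied by a small predetermined linear memory, once there are three actions and real-valued rewards. Two questions remain. For long horizons, we place the optimal exponent of $d$ between 1 and 5 but do not determine it. Also, our proof relies on persistence, so it does not settle the case of a few weighted sums with no low-dimensional recurrence, such as long sliding windows.

## A Omitted proofs of Section 3

### A.1 Proof of Lemma 3

We pass to widely separated scales, where a low-rank matrix becomes nearly diagonal. This device is borrowed from the study of Schatten-class Hankel operators [11].

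Let $T'$ be the least power of two with $T'\ge T$. A *scale* is a power of two $\ell\le T'$. For an integer $\tau$ and scales $\ell,\ell'$, put
$$X_{\ell,\ell'}(\tau)=\frac1{\sqrt{\ell\ell'}}\sum_{t=\tau}^{\tau+\ell-1}\sigma_t([\tau-\ell',\tau)).$$
This is zero unless $0<\tau<T$. Let $g=\lceil4\log_2(k/\beta)\rceil$, and call two scales *far* if the larger is at least $2^g$ times the smaller.

**Far pairs contribute little.** Fix $s<t$, and write $n=t-s$, $a=\min(\ell,\ell')$ and $b=\max(\ell,\ell')$. The term $\|e_s\|_t$ occurs in $X_{\ell,\ell'}(\tau)$ for at most $\min(n,a)$ values of $\tau$, and only if $b>n/2$. Its total coefficient is at most
$$\frac{\min(n,a)}{\sqrt{ab}}\le\frac{n^{1/4}a^{3/4}}{\sqrt{ab}}=\Big(\frac nb\Big)^{1/4}\Big(\frac ab\Big)^{1/4}.$$
Summing over powers of two $b>n/2$ and $a\le2^{-g}b$ gives at most $C2^{-g/4}\le C\beta/k$. By Lemma 1, $\sum_{t,s}\|e_s\|_t\le kT$. Therefore
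$$\sum_\tau\sum_{\ell,\ell'\text{ far}}X_{\ell,\ell'}(\tau)\le C\beta T. \tag{4}$$

**Few diagonal entries are large.** Fix $\tau$. On signals supported in $[\tau-T',\tau)$, consider the seminorms
$$\nu_\ell(w)=\frac1\ell\sum_{t=\tau}^{\tau+\ell-1}\|w\|_t.$$
By persistence, they all vanish on $\ker L_\tau$. Lemma 1 gives a signal $w_\ell$ on $[\tau-\ell,\tau)$ with $\|w_\ell\|_\infty\le1$ and $\nu_\ell(w_\ell)\ge X_{\ell,\ell}(\tau)/k$. By Hahn–Banach, there is a linear functional $\varphi_\ell$ with $|\varphi_\ell|\le\nu_\ell$ and $\varphi_\ell(w_\ell)=\nu_\ell(w_\ell)$.

Every $\varphi_\ell$ factors through $L_\tau$, so the matrix
$$H_{\ell,\ell'}=\sqrt{\ell/\ell'}\;\varphi_\ell(w_{\ell'})$$
has rank at most $k$. It satisfies $|H_{\ell,\ell'}|\le X_{\ell,\ell'}(\tau)$ and $H_{\ell,\ell}\ge X_{\ell,\ell}(\tau)/k$.

Restrict $H$ to the scales with $\log_2\ell$ in one residue class modulo $g$. All off-diagonal pairs are then far. Mirsky's theorem [9] says that the nuclear-norm distance from a matrix to the matrices of rank at most $k$ is the sum of its singular values after the first $k$. Apply it to the diagonal part of the restriction. The nuclear norm is at most the entrywise $\ell_1$ norm, so all but $k$ of the diagonal entries have total at most the sum of the absolute off-diagonal entries. Adding over the $g$ classes gives
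$$\sum_\ell\min\{X_{\ell,\ell}(\tau),\beta\}\le gk\beta+k\sum_{\ell,\ell'\text{ far}}X_{\ell,\ell'}(\tau).$$
Summing over $0<\tau<T$ and using (4), we obtain
$$\sum_\tau\sum_\ell\min\{X_{\ell,\ell}(\tau),\beta\}\le C\beta k\log(k/\beta)\,T. \tag{5}$$

**Choosing the tree.** Take $Q_0=[-U,2T'-U)$ with $U$ uniform on $\{0,\dots,T'-1\}$. This root always contains $[0,T)$. The interval $Q=[\tau-\ell,\tau+\ell)$ is a node with probability at most $1/\ell$. It satisfies $\mu(Q)=\ell X_{\ell,\ell}(\tau)$, so
$$\min\{\mu(Q),\beta|Q|\}\le2\ell\min\{X_{\ell,\ell}(\tau),\beta\}.$$
The expected sum over nodes is thus at most twice the left side of (5). Some value of $U$ does at least as well. $\square$

### A.2 Proof of Lemma 4

As in Follow-the-Perturbed-Leader [6], we use the fact that a uniform distribution on a convex set is nearly invariant under small shifts.

**Where to put noise.** Use the tree of Lemma 3 for $\beta=c(\eta/k)^2$. Write its bound as $\beta mT$, where $m=Ck\log(k/\beta)$. For small enough $c$ we have $\beta m\le\eta/2$. Call a node *heavy* if $\mu(Q)>\beta|Q|$, and *light* otherwise. Then
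$$\sum_{Q\text{ heavy}}|Q|\le mT,\qquad\sum_{Q\text{ light}}\mu(Q)\le\eta T/2.$$

Let $n=\lceil m/\eta\rceil\le Ck^2/\eta^2$. *Keep* each heavy node that has fewer than $n$ heavy proper ancestors. Every round lies in at most $n$ kept nodes.

Call $t\in[0,T)$ *exceptional* if it lies in more than $n$ heavy nodes, or if
$$\sum_{Q\text{ light}:\ t\in Q^+}\sigma_t(Q^-)>\tfrac12.$$
By Markov's inequality there are at most $2\eta T$ exceptional rounds.

Suppose $t$ is not exceptional. Let $\mathcal H_t$ be the set of heavy nodes with $t\in Q^+$. There are at most $n$ of them, and all are kept. The left halves of all nodes with $t\in Q^+$ partition the part of $Q_0$ before $t$. Hence $Z_t\subseteq\sum_{Q\in\mathcal H_t}Z_t(Q^-)+\frac12Z_t$. Comparing support functions gives
$$Z_t\subseteq2\sum_{Q\in\mathcal H_t}Z_t(Q^-). \tag{6}$$

**The noise.** For each kept node $Q$, let $\tau$ be the first round of $Q^+$. Independently draw a uniform point of $Z_\tau(Q^-)$, using Lebesgue measure on its span. Let $\xi_Q$ be the preimage of that point in $[-1,1]^{Q^-}$ of least Euclidean norm. Set $\xi=(\eta/n)\sum_Q\xi_Q$, so that $\|\xi\|_\infty\le\eta$.

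Let $Z$ be compact, symmetric and convex, of dimension at most $k$. If $p\in\theta Z$ with $\theta\le1$, then $Z\cap(Z+p)\supseteq p+(1-\theta)Z$. So a shift by $p$ changes the uniform law on $Z$ by at most $k\theta$ in total variation. This bound is trivial for $\theta>1$.

Now let $t$ be non-exceptional, and let $w$ be any signal. By (6), $L_tw=\sum_{Q\in\mathcal H_t}L_tw_Q$, where $w_Q$ is supported on $Q^-$ and $\|w_Q\|_\infty\le2\|w\|_t$. By persistence, adding $w$ to $\xi$ has the same effect at time $t$ as shifting each corresponding uniform point $L_\tau\xi_Q$ by $(n/\eta)L_\tau w_Q$. Therefore
$$d_{\rm TV}\big(L_t\xi,\ L_t(\xi+w)\big)\le\frac{2kn^2}{\eta}\,\|w\|_t. \tag{7}$$

**The smoothed learner.** Take independent copies $\xi^1,\xi^2,\xi^3$ of $\xi$. When these are the three reward sequences, some action has expected total probability at least $T/3$. Relabel it as action 1.

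For non-exceptional $t\in[0,T)$, let $P_t(u,v)$ be the expectation of $x_{t,1}$ on the rewards
$$(\xi^1,\ \xi^2+u/4,\ \xi^3+v/4).$$
For all other $t$, let $P_t=0$. Item 1 holds because $1/3-2\eta\ge1/4$. Item 3 follows from (7), with $\Lambda=kn^2/\eta\le C(k/\eta)^5$.

For item 2, note that the rewards lie in $[-1,1]$ when $\|u\|_\infty,\|v\|_\infty\le2$. The swap from action 1 to action 2 then gives $\sum_tx_{t,1}u_t/4\le(\varepsilon+2\eta)T$ for every value of the noise. Multiply by 4 and take expectations. Deleting the exceptional rounds changes the sum by at most $4\eta T$, so the $u$-score is at most $(4\varepsilon+12\eta)T$. The swap from action 1 to action 3 bounds the $v$-score in the same way. $\square$

### A.3 Proof of Lemma 6

We use a volume-doubling argument, as in the construction of barycentric spanners [1], and then average over time. Put $\kappa=k\log_2(1+1/\gamma)$.

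**One time step.** Say that $I\in\mathcal I$ is *alive* at $\tau$ if $\tau\in I'$. List the intervals alive at $\tau$ from left to right as $I_1,\dots,I_n$. All of them lie before $\tau$. Define
$$V_i=\frac{Z_\tau(I_i)}{|I_i|},\qquad V=\sum_iV_i,\qquad K_i=\gamma V+\sum_{j>i}V_j.$$
Say that $I_i$ *fails* at $\tau$ if $V_i\not\subseteq K_i$.

If $p\in V_i\setminus K_i$, then $K_i+p$ and $K_i-p$ are disjoint, because $K_i$ is symmetric and convex. Both lie in $K_{i-1}=K_i+V_i$. So a failure implies $\operatorname{vol}K_{i-1}\ge2\operatorname{vol}K_i$, with volume taken in the span of $V$. Since $K_0=(1+\gamma)V$ and $K_n=\gamma V$, at most $\kappa$ intervals fail at $\tau$. None fail when $\tau\notin[0,T)$, since then $L_\tau=0$.

**Selecting intervals.** Let $G_I\subseteq I'$ be the set of times at which $I$ is alive and does not fail. Discard $I$ if $|G_I|<M|I|/2$. There are at most $\kappa T$ failures in all, so the discarded intervals have total length at most
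$$2\kappa T/M\le2^{-11}T\le\theta T/2.$$
The extensions of the remaining intervals therefore cover at least $\theta T/2$ integers.

Every finite family of intervals has a disjoint subfamily that covers at least half of its union: take a minimal subcover, and then either its odd or its even members. Applying this to the extensions gives $\mathcal I^*$.

**Constructing the copies.** Let $I\in\mathcal I^*$ and $\tau\in G_I$. Since $I$ does not fail at $\tau$, we can write
$$L_\tau w_I/|I|=L_\tau(y_{I,\tau}+z_{I,\tau}). \tag{8}$$
Here $y_{I,\tau}$ is supported on the alive intervals $J$ to the right of $I$, and is bounded by $1/|J|$ on each. The signal $z_{I,\tau}$ is supported on all the alive intervals $J$, and is bounded by $\gamma/|J|$ on each. All signals in (8) are supported before $\tau$. By persistence, (8) also holds with $L_t$ in place of $L_\tau$ for every $t\ge\tau$. Set
$$y_I=\frac{|I|}{|G_I|}\sum_{\tau\in G_I}y_{I,\tau},\qquad z_I=\frac{|I|}{|G_I|}\sum_{\tau\in G_I}z_{I,\tau}.$$

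Averaging (8) gives item 3. Each $y_{I,\tau}$ is supported between $I$ and $\tau$, so $y_I$ is supported on $I'$. We have $|I|/|G_I|\le2/M$, and each $J$ is alive at exactly $M|J|$ times. Hence $|y_I|\le2$ on every $J$, which proves item 1. Finally, the sets $G_I$ for $I\in\mathcal I^*$ are disjoint. The same count therefore gives $\sum_I|z_I|\le2\gamma$ on every $J$, which proves item 2. $\square$
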